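# How Much Preview Does Online Learning for Predictive Control Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muthirayan, Yuan, Kalathil and Khargonekar proved $O(T^{2/3})$ dynamic regret for predictive control of an unknown stable linear system, given a stability assumption on the costs and a long enough preview of them. We study how far both requirements can be relaxed. A policy that sees only the current cost attains the same bound, even if the costs are detectable rather than positive definite. Under detectability, a short preview adds $O(\sqrt T)$ regret, and no smaller exponent holds in every state dimension $n$. Our example has zero regret if the model is known, zero regret if the preview is one step longer, and regret $\Omega(T^{1/2-1/(n-1)})$ otherwise. A further relaxation, to a common but unknown terminal set, breaks the $O(T^{2/3})$ bound. With preview $M$ and a known model, the minimax regret is then of order $(T/M)^{1-1/n}$ for $n\ge2$, and $(T/M)^{1-2/(n-1)}$ for convex costs and $n\ge4$. In this class, a fixed preview guarantees $O(T^{2/3})$ exactly when $n\le3$, or $n\le7$ for convex costs.

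## I. Introduction

A predictive controller plans with a model of the plant and a forecast of its costs. Usually the model is inexact and the forecast is short. Online control measures the resulting loss by dynamic regret, the excess cost over the best input sequence in hindsight.

Muthirayan et al. [1] treat both difficulties together. Their plant is an unknown stable linear system with noisy state measurements. The costs vary in time, and $M$ of them are visible at each step. A fixed function $\sigma$ of the state bounds the stage cost from below, with constant $\underline\alpha$, and the cost-to-go from above, with constant $\overline\alpha$. Put $\gamma=\overline\alpha/\underline\alpha$. They obtain regret $O(T^{2/3})$ when $M>\gamma^2+1$ is large enough and either $\gamma<2$ or the estimated model satisfies the assumption.

Their analysis concerns two model predictive control (MPC) algorithms. We ask about all policies: *how much preview does this guarantee need, and how weak can the stability assumption become before no policy can deliver it?*

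**Related work:** For strongly convex costs, the loss due to limited preview decays exponentially in $M$ [2], [3]. Model errors are treated in [4], [5] for sufficiently long horizons. For quadratic regulation to the origin, bounded regret is possible with sequentially revealed costs [6]. The closest negative result is due to Lin, Goel and Wierman [7], who show that repeating requests makes predictions useless for the competitive ratio of convex body chasing. The waiting steps in our examples use their device.

**MPC:** Cost detectability was introduced by Grimm et al. [8], and the assumption of [1] is its positive definite case. Sharper horizon bounds appear in [9] for that case and in [10] for detectable costs. These bounds concern the receding horizon law, so they do not limit what other policies can do. The other standard route to stability is an invariant terminal set or a control Lyapunov function [11], normally supplied by the designer. Here the policy must learn it.

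**Main Contributions:** Identifying the model costs at most $O(T^{2/3})$. We bound the regret that remains under successively weaker assumptions.

| Costs | Upper bound | Lower bound |
|---|---|---|
| Positive definite, as in [1] | $O(1)$ with $M=1$ | $\Omega(T)$ with $M=0$ |
| Detectable | $O(\sqrt T)$ with $M=1$ | $\Omega(T^{1/2-1/(n-1)})$ for each fixed $M$, $n\ge4$ |
| Common terminal set, $n\ge2$ | $O((T/M)^{1-1/n})$ | matching |
| Common terminal set, convex, $n\ge4$ | $O((T/M)^{1-2/(n-1)})$ | matching |

Several tools are borrowed. The estimator adapts [12]. Following a slowly changing consistent hypothesis comes from [13] and from nested body chasing [14]. Following a random survivor is the classical strategy for uniform task systems [15]. Our rule for selecting terminal sets combines the perturbed leader [16] with chaining [17], and we claim no novelty for it. Cutting caps from a ball is the standard packing of convex bodies [18], [19]. The rate $T^{1-1/n}$ also arises from packing in Lipschitz contextual search [20].

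### A. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B_r$ for the closed ball of radius $r$ about $0$, and $d_H$ for Hausdorff distance. For $\theta=[A,B]$, put $\theta(x,u)=Ax+Bu$. The first coordinate vector is $e_1$, and $a_+=\max\{a,0\}$. Constants $c,C$ and those in $O(\cdot)$ may depend on the dimensions, the confidence level $\delta$, and the constants in the assumptions.

## II. Problem Formulation and Preliminaries

### A. Problem Statement

The system is
$$x_{t+1}=A^\star x_t+B^\star u_t,\qquad y_t=x_t+\epsilon_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $\theta^\star=[A^\star,B^\star]$. An *instance* consists of $\theta^\star$, $x_1$, the noise and the costs $(c_t)_{t\ge1}$, all fixed in advance.

A policy with *preview $M$* chooses $u_t$ from $y_{1:t}$, $c_{1:t+M-1}$ and its own random bits. Thus $M=1$ reveals no future cost. The dynamic regret $R_T$ is $\sum_{t\le T}c_t(x_t,u_t)$ minus the infimum of this sum over all input sequences.

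**Assumption 1 (System model).**
(i) $\theta^\star$ belongs to a known compact set $\Theta$ of controllable pairs with $\rho(A)<1$.
(ii) $\|x_1\|\le r$ and $\|\epsilon_t\|\le\epsilon_c$.
(iii) The costs are nonnegative and Lipschitz on each bounded set, uniformly in $t$.

Compactness gives uniform bounds on $\|\theta\|$ and on the inverse controllability Gramian, and uniform geometric decay of $\|A^k\|$. Our constants depend on $\Theta$ only through these bounds. In [1] such bounds are known for $\theta^\star$, and deleting the models that violate them gives (i).

### B. Stability Assumptions: Preliminaries

Let $V_t^H(x)$ be the least cost of $H$ steps of the true system from $x$ at time $t$, using inputs in $\mathbb B_r$. Put $\ell_t(x)=\min_{u\in\mathbb B_r}c_t(x,u)$.

**Assumption 2 (Detectable costs).** There are constants $\underline\alpha,\overline\alpha>0$, a continuous $\sigma\ge0$ that has a zero and satisfies $\{\sigma\le1\}\subseteq\mathbb B_r$, and a function $W$ with $0\le W\le\overline\alpha\sigma$, such that for every $t$,
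$$W(\theta^\star(x,u))-W(x)+\underline\alpha\sigma(x)\le c_t(x,u)\quad\text{for all }x,u,\tag{1}$$
$$V_t^2(x)\le\overline\alpha\sigma(x)\quad\text{whenever }\sigma(x)\le1.\tag{2}$$

This is a time-varying form of the conditions in [8], [10]. The setting of [1] falls under the *positive definite* case $W=0$. There the bound in (2) is assumed for a horizon $H>\gamma^2+1$, which implies it for two steps. It also forces $\sigma$ to have a zero, since $H\underline\alpha\min\sigma\le\overline\alpha\min\sigma$. The proofs in [1] treat the minimizing inputs as bounded uniformly in $t$, and the radius $r$ makes this explicit. Unlike [1], we do not tie the horizon in the assumption to the preview.

**Assumption 3 (Common terminal set).** There is a nonempty compact $K\subseteq\mathbb B_r$ such that, for every $t$ and $x\in K$, some $u\in\mathbb B_r$ has $c_t(x,u)=0$ and $\theta^\star(x,u)\in K$.

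For example, suppose the costs share a continuous control Lyapunov function $F$, meaning that
$$\min_{u\in\mathbb B_r}\,[c_t(x,u)+F(\theta^\star(x,u))]\le F(x).$$
Then $K=\arg\min F$ qualifies if it is nonempty and lies in $\mathbb B_r$.

Assumption 2 implies Assumption 3. Let $x^+=\theta^\star(x,u)$. Applying (1) at $(x,u)$ and at $(x^+,u')$ gives, for any two times $t,t'$,
$$\underline\alpha\sigma(x^+)\le\overline\alpha\sigma(x)+c_t(x,u)+c_{t'}(x^+,u').\tag{3}$$
With $t'=t+1$, (2) and (3) show that $K=\{\sigma=0\}$ qualifies.

The policy knows $T$, $\Theta$ and all constants in the assumptions. It is not given $\sigma$, $W$ or $K$.

## III. Algorithms and Regret Performance Guarantees

We use two algorithms, Terminal Set selection (TS) and Model Elimination (ME). They share an exploration phase. Each then builds a reference trajectory $\hat x_t$ and applies its inputs to the plant.

### A. Exploration Phase

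Define the price of identification by
$$\mathcal E=\min\{T^{2/3},\ T\operatorname{diam}\Theta\}.$$
If the second term is smaller, skip exploration: take $T_0=0$, any $\hat\theta\in\Theta$, and $\beta=\operatorname{diam}\Theta$.

Otherwise let $T'=\lceil T^{2/3}\rceil$, and apply independent uniform inputs from $\{\pm1\}^m$ for $T_0=T'+n+1$ steps. Compute
$$Y_j=\frac1{T'}\sum_{t=1}^{T'}y_{t+j+1}u_t^\top,\qquad \hat\theta\in\arg\min_{[A,B]\in\Theta}\ \max_{0\le j\le n}\|A^jB-Y_j\|,$$
and set $\beta=C/\sqrt{T'}$. In both cases $T_0+\beta T=O(\mathcal E)$.

**Proposition 1.** *Under Assumption 1, for a suitable $C$, we have $\|\hat\theta-\theta^\star\|\le\beta$ with probability at least $1-\delta/2$.*

### B. Control Phase

An algorithm that runs out of candidates applies zero inputs from then on. This does not happen on the event of Proposition 1.

#### 1) TS Algorithm

The algorithm takes a class $\mathcal K$ of nonempty compact subsets of $\mathbb B_r$. In general we use all such sets and put $d=n$. For jointly convex costs we use the convex ones and put $d=\max\{1,(n-1)/2\}$. For each $k\ge1$, fix a partition $\mathcal P_k$ of $\mathcal K$ into at most $\exp(C2^{kd})$ cells of $d_H$-diameter at most $2r2^{-k}$. Appendix C shows that these exist.

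Call $K'$ *consistent* with $c_t$ if every $x\in K'$ admits $u\in\mathbb B_r$ with
$$c_t(x,u)=0,\qquad\operatorname{dist}(\hat\theta(x,u),K')\le2r\beta.\tag{4}$$

1. Divide the control phase into $N\le\lceil T/M\rceil$ blocks of length at most $M$.
2. Put $k_*=\lceil d^{-1}\log_2(2N)\rceil$ and $\lambda_k=2^{-k(d+1)/2}$. Draw independent standard Gumbel variables $G_{k,Q}$, $Q\in\mathcal P_k$, shifted to have mean zero. Define $Z(K')=\sum_{k\le k_*}\lambda_kG_{k,Q_k(K')}$, where $Q_k(K')$ is the cell containing $K'$.
3. At the start of block $j$, let $\mathcal V_j$ consist of the members of $\mathcal K$ consistent with all costs up to the end of that block. Choose $K_j\in\arg\max_{\mathcal V_j}Z$.
4. At time $t$ in block $j$, let $\hat x_t$ be a point of $K_j$ nearest to $\hat\theta(\hat x_{t-1},u_{t-1})$. The first such point is arbitrary in $K_1$. Apply an input satisfying (4) for $\hat x_t$ and $K_j$.

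#### 2) ME Algorithm

This algorithm uses the current cost in place of the next one, through the score
$$q_t^\theta(x,u)=c_t(x,u)+\ell_t(\theta(x,u)).$$
Let $L=\lceil\sqrt T\rceil$ and $\mu=s_0\Lambda^{-L}/T$, with constants $s_0,\Lambda$ given in Appendix D. Choose a $\mu$-net $\mathcal H$ of $\{\theta\in\Theta:\|\theta-\hat\theta\|\le\beta\}\times\mathbb B_r$ with $\log|\mathcal H|=O(\sqrt T)$. A candidate $h=(\theta,z)$ guesses the model and a zero of $\sigma$.

1. Order $\mathcal H$ uniformly at random. Divide the control phase into epochs of length $L$, the last possibly shorter.
2. Simulate each candidate, restarting from $x_t^h=z$ in every epoch. Let $u_t^h$ minimize $q_t^\theta(x_t^h,\cdot)$ over $\mathbb B_r$, with a fixed rule for ties. Within an epoch, set $x_{t+1}^h=\theta(x_t^h,u_t^h)$.
3. At time $t$, permanently eliminate every $h$ with $c_t(x_t^h,u_t^h)>1/T$.
4. Set $(\hat x_t,u_t)=(x_t^h,u_t^h)$ for the first remaining candidate.

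### C. Regret Performance Guarantees

**Theorem 1 (The current cost is enough).** *Let Assumptions 1 and 2 hold, and let $M=1$. Each of the following holds with probability at least $1-\delta$.*

*(i) If $W=0$, then TS, run with the single candidate set $\{\ell_1=0\}$, has $R_T=O(\mathcal E+1)$.*

*(ii) For general $W$, ME has $R_T=O(\mathcal E+\sqrt T)$.*

*In both cases $R_T=O(T^{2/3})$, whatever the ratio $\overline\alpha/\underline\alpha$.*

**Theorem 2 (Model uncertainty and short preview interact).** *Fix $m=n\ge4$, $M\ge1$ and $\epsilon_c>0$. There is $c=c(n,M)>0$ such that, for all large $T$, there is a family of instances with $\operatorname{diam}\Theta\le2^{-c\sqrt T}$ and the following properties. Assumptions 1 and 2 hold with constants independent of $T$, including $\overline\alpha=1$ and $\underline\alpha=1/(4M)$. Moreover, $V_t^H\le\sigma$ for every $H$, and:*

*(i) One policy with preview $1$, if told $\theta^\star$, has zero regret on the whole family.*

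*(ii) One policy with preview $M+1$, not told $\theta^\star$, has zero regret on the whole family.*

*(iii) Every policy with preview $M$, not told $\theta^\star$, has on some instance, with probability at least $1/2$,*
$$R_T\ge c\,T^{\frac12-\frac1{n-1}}.$$

**Theorem 3 (Minimax regret with an unknown terminal set).** *Let $1\le M<T$. Take $d=n$ for general costs and $d=\max\{1,(n-1)/2\}$ for convex costs. Suppose $d>1$.*

*(i) Under Assumptions 1 and 3, TS has, with probability at least $1-\delta$,*
$$R_T=O\big(\mathcal E+(T/M)^{1-1/d}\big).$$

*(ii) For the known, noiselessly observed system $x_{t+1}=u_t$, every policy with preview $M$ has an instance in the corresponding cost class, satisfying Assumptions 1 and 3 with absolute constants, on which $R_T\ge c\,(T/M)^{1-1/d}$ with probability at least $1/2$.*

*The constants do not depend on $M$. If $d=1$, part (i) holds with $\log^2(2T/M)$ in place of the power.*

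*Remark 1.* The preview in Theorem 1 is minimal. Take $x_{t+1}=u_t\in\mathbb R$, $x_1=0$ and $c_t=(|x|-1)_++|u-\xi_t|$, with independent random signs $\xi_t$. The assumption of [1] holds with $\sigma=(|x|-1)_+$ and $\gamma=1$, and the optimal cost is zero. A policy that cannot see $c_t$ pays at least $1$ with conditional probability at least $1/2$ at each step.

*Remark 2.* In Theorem 2 we have $\mathcal E\le1$. Hence no exponent below $1/2$ works in Theorem 1(ii) for all dimensions. The theorem also shows that regret cannot be bounded by adding the regret due to an unknown model and the regret due to a short preview.

*Remark 3.* Under Assumption 3, a fixed preview guarantees $O(T^{2/3})$ for all admissible systems if and only if $d\le3$. For $d>3$, a preview of order $T^{(d-3)/(3d-3)}$ is necessary and sufficient. The hard instances satisfy the assumption of [1] with $\gamma=1$, except for an additive error $O((M/T)^{1/d})$ in the lower bound on $c_t$.

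## IV. Regret Analysis

Condition on an exploration outcome with $\|\hat\theta-\theta^\star\|\le\beta$. The optimal cost is nonnegative, so
$$R_T\le\underbrace{\sum_{t\le T_0}c_t(x_t,u_t)}_{\text{Term I}}+\underbrace{\sum_{t=T_0+1}^T[c_t(x_t,u_t)-c_t(\hat x_t,u_t)]}_{\text{Term II}}+\underbrace{\sum_{t=T_0+1}^Tc_t(\hat x_t,u_t)}_{\text{Term III}}.$$
The total correction made to the reference trajectory is
$$\Delta=\sum_{t=T_0+1}^{T-1}\|\hat x_{t+1}-\hat\theta(\hat x_t,u_t)\|.$$

### A. Regret of Terms I and II

A stable plant forgets each correction geometrically, so a correction costs at most a constant times its size.

**Proposition 2.** *For both algorithms, Term I is $O(T_0)$ and Term II is $O(1+\beta T+\Delta)$.*

### B. Regret of Term III and Size of the Corrections

TS has zero reference cost. Apart from model error, it makes corrections only when it changes its terminal set.

**Proposition 3.** *Under Assumptions 1 and 3, TS has Term III equal to zero and $\mathbb E\Delta=O(\beta T+N^{1-1/d})$ for $d>1$. For $d=1$, replace the power by $\log^2(2N)$. If $\mathcal K=\{K\}$, then $\Delta\le2r\beta T$.*

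In ME, errors grow by at most a constant factor per step. An exponentially accurate candidate therefore survives every epoch. There are $O(T/L)$ restarts and $O(L)$ changes of candidate in expectation.

**Proposition 4.** *Under Assumptions 1 and 2, ME has Term III at most $1$ and $\mathbb E\Delta=O(\beta T+\sqrt T)$.*

### C. Proofs of the Main Results

*Proof of Theorems 1 and 3(i).* If $W=0$, then (1) and (2) give $\{\ell_1=0\}=\{\sigma=0\}$, so the first cost reveals a terminal set. Now combine Propositions 1–4 with $T_0+\beta T=O(\mathcal E)$. By Markov's inequality, $\Delta\le2\mathbb E\Delta/\delta$ with conditional probability at least $1-\delta/2$. ∎

Theorems 2 and 3(ii) follow from the next two examples, which are verified in Appendices E and F.

## V. Lower Bound Examples

### Example 1: An exponentially small model uncertainty

Each round asks the policy for a new binary digit of the model. A wrong answer creates a tiny error. A sequence of blind choices then doubles that error repeatedly until it is expensive.

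*Models.* Let $N=\lfloor\sqrt{T/(5M)}\rfloor$. For $\xi\in\{0,1\}^N$, put
$$b_\xi=1+\sum_{i=1}^N\xi_i2^{-N-i},\qquad B_\xi=\operatorname{diag}(b_\xi,1,\dots,1).$$
Let $\Theta=\{[0,B_\xi]:\xi\in\{0,1\}^N\}$ and $x_1=0$. Distinct gains differ by at least $4^{-N}$ and at most $2^{-N}$. From now on, $\xi$ indexes the true model.

*Nodes.* The nodes are the origin, the *markers* $p_\zeta=b_\zeta e_1$ for all $\zeta\in\{0,1\}^N$, and the points of the following *corridors*. A corridor is a sequence of $M$ points in $\mathbb B_1\cap e_1^\perp$.

- Level $0$ has two corridors $F_{i,0},F_{i,1}$ for each $i\le N$.
- Each level $j=1,\dots,2N$ has $4N$ corridors.

There are at most $10MN^2$ corridor points. Place them so that they and the origin are $\eta$-separated, where $\eta=c_0N^{-2/(n-1)}\le1/2$ and $c_0=c_0(n,M)>0$. Put
$$w_j=\frac\eta M\,2^{j-2N}.$$
An input $a\in e_1^\perp$ sends the state to $a$. The input $e_1$ sends it to $p_\xi$.

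*Costs.* A *move* $(v,a,w)$ consists of a node, an input and a price. Given the set $\mathcal M_t$ of moves at time $t$, define
$$c_t(x,u)=\min_{(v,a,w)\in\mathcal M_t}\{w+\|x-v\|+\|u-a\|\}.\tag{5}$$

*Rounds.* At level $0$, round $i$ *offers* $F_{i,0}$ and $F_{i,1}$, and $F_{i,\xi_i}$ is *right*. At each higher level it offers all $4N$ corridors, and a hidden index $k_{i,j}$ specifies the right one. The other offered corridors are *wrong*.

Round $i$ has the steps below. At each step, any node not mentioned has a single free move to $0$.

1. *Probe.* Every node has a single free move, with input $e_1$.
2. *Entry.* Each marker $p_\zeta$ has a single free move, to the first node of $F_{i,\zeta_i}$.
3. For each $j=0,\dots,2N$, there are $M-1$ *waiting steps* followed by *test $j$*.
   - At a waiting step, each corridor node with a successor has a single free move to that successor.
   - At test $j<2N$, the last node of each wrong level-$j$ corridor has one move to the first node of each level-$(j+1)$ corridor, at price $w_j$.
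   - At test $2N$, the last node of each wrong level-$2N$ corridor has a single move to $0$, at price $w_{2N}$.

A round has $2+(2N+1)M\le5MN$ steps, so $N$ rounds fit in the horizon. Afterwards every node moves freely to $0$.

### Example 2: A ball with hidden holes or caps

Take $x_{t+1}=u_t$, $x_1=0$, $r=1$ and $N=\lfloor T/(M+1)\rfloor$. Choose $2N$ *sites* $z_i^0,z_i^1$, pairwise at least $h$ apart, with $\|z_i^0-z_i^1\|=h$.

- For general costs, put the sites in $\{h\le\|x\|\le1\}$, with $h=cN^{-1/n}$. Set $\eta=h$ and $g_z(x)=(\eta-\|x-z\|)_+$.
- For convex costs, put them on the unit sphere, with $h=cN^{-1/(n-1)}\le1$. Set $\eta=h^2/2$ and $g_z(x)=(\langle x,z\rangle-1+\eta)_+$.

To obtain such sites, take $N$ points that are $3h$-separated and give each a partner at distance $h$. In both cases $\eta$ is of order $N^{-1/d}$.

For $\xi\in\{0,1\}^N$, let $g_i=g_z$ with $z=z_i^{1-\xi_i}$, and put
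$$K=\{x\in\mathbb B_1:g_i(x)=0\text{ for all }i\}.$$
Let $I_i$ be the segment $[z_i^0,z_i^1]$. Round $i$ occupies times $s,\dots,s+M$, where $s=(i-1)(M+1)+1$. Its costs are $c_t=\max\{\operatorname{dist}(x,\mathbb B_1),f_t\}$, with
$$f_s=\operatorname{dist}(u,I_i),\qquad f_t=\|u-x\|\quad(s<t<s+M),\qquad f_{s+M}=g_i(x).$$
After the last round, $f_t=0$.

## VI. Conclusion

The $O(T^{2/3})$ guarantee of [1] needs no future costs and extends to detectable costs. It does not extend to a common terminal set beyond dimension three, or seven for convex costs, unless the preview grows polynomially in $T$.

Several questions remain open. Theorems 1(ii) and 2 leave a gap of $1/(n-1)$ in the exponent. Our lower bounds use fully actuated systems, and Example 1 has nonconvex costs. ME and the general form of TS are not computationally efficient, although the algorithm of Theorem 1(i) needs only two convex programs per control step when the costs are convex. We have not addressed whether the identification term $\mathcal E$ can be reduced.

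## Appendix: Proofs of the Results in Sections III–V

### A. Proof of Proposition 1

Only the case with exploration needs proof. Independence of the inputs gives $\mathbb EY_j=(A^\star)^jB^\star$. Observations are bounded, and changing one input changes the states by a geometrically decaying sequence. Such a change therefore alters each entry of $Y_j$ by at most $C/T'$.

McDiarmid's inequality and a union bound give $\max_j\|Y_j-(A^\star)^jB^\star\|\le e$ with probability at least $1-\delta/2$, where $e=O(1/\sqrt{T'})$. The choice of $\hat\theta$ then gives $\|\hat A^j\hat B-(A^\star)^jB^\star\|\le2e$ for $0\le j\le n$. In particular, $\|\hat B-B^\star\|\le2e$.

For the controllability matrices $\mathcal C^\star$ and $\hat{\mathcal C}$,
$$(\hat A-A^\star)\mathcal C^\star=\hat A(\mathcal C^\star-\hat{\mathcal C})+(\hat A\hat{\mathcal C}-A^\star\mathcal C^\star).$$
The right side has norm $O(e)$, and $\mathcal C^\star$ has a uniformly bounded right inverse. ∎

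### B. Proof of Proposition 2

All inputs are bounded. By uniform stability, the true states and all simulated states are bounded by a constant. Each $c_t$ is Lipschitz on bounded sets and has a zero in $\mathbb B_r\times\mathbb B_r$. Hence Term I is $O(T_0)$.

In the control phase,
$$x_{t+1}-\hat x_{t+1}=A^\star(x_t-\hat x_t)+(\theta^\star-\hat\theta)(\hat x_t,u_t)+[\hat\theta(\hat x_t,u_t)-\hat x_{t+1}].$$
Unrolling and using $\sum_k\|(A^\star)^k\|\le C$ gives $\sum_t\|x_t-\hat x_t\|=O(1+\beta T+\Delta)$. The Lipschitz bound finishes the proof. ∎

### C. Proof of Proposition 3

*Partitions.* Every nonempty compact subset of $\mathbb B_r$ is within Hausdorff distance $rs$ of a subset of a fixed $rs$-net. This gives a cover of size $\exp(Cs^{-n})$ for $0<s\le1$. For convex sets and $n\ge2$, Bronshtein's theorem [19] gives a cover by $\exp(Cs^{-(n-1)/2})$ Hausdorff balls of radius $rs$. These covers yield the partitions.

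*Feasibility.* If the costs are convex, the convex hull of $K$ also satisfies Assumption 3, by averaging inputs. So we may assume $K\in\mathcal K$. On $\mathbb B_r\times\mathbb B_r$ we have $\|(\hat\theta-\theta^\star)(x,u)\|\le2r\beta$, so $K$ lies in every $\mathcal V_j$. The sets $\mathcal V_j$ decrease and do not depend on $Z$. Since $Z$ takes finitely many values, $\Phi_j=\max_{\mathcal V_j}Z$ is attained. By (4), Term III is zero and
$$\Delta\le2r\beta T+\sum_{j<N}d_H(K_j,K_{j+1}).$$
This settles the singleton case.

*Changes of cell.* We use two standard Gumbel identities. The maximum of $a_Q+\lambda G_Q$ has mean $\lambda\ln\sum_Qe^{a_Q/\lambda}$, and it is attained at $Q$ with probability proportional to $e^{a_Q/\lambda}$.

Fix $j$ and $k$, and condition on the Gumbel variables at all other scales. Let $a_Q$ and $a_Q'\le a_Q$ be the maxima of $Z-\lambda_kG_{k,Q}$ over $Q\cap\mathcal V_j$ and $Q\cap\mathcal V_{j+1}$. An empty maximum is $-\infty$. Put $S=\sum_Qe^{a_Q/\lambda_k}$ and $S'=\sum_Qe^{a'_Q/\lambda_k}$. The events
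$$\{a_Q'+\lambda_kG_{k,Q}>a_P+\lambda_kG_{k,P}\text{ for all }P\ne Q\}$$
are disjoint. The event indexed by $Q$ has probability at least $e^{a'_Q/\lambda_k}/S$ and implies $K_j,K_{j+1}\in Q$. So the cell changes with conditional probability at most $1-S'/S\le\ln(S/S')$. Taking expectations,
$$\mathbb P\big(Q_k(K_j)\ne Q_k(K_{j+1})\big)\le\lambda_k^{-1}\,\mathbb E(\Phi_j-\Phi_{j+1}).$$

*Summation.* Put $\Gamma=\sum_{k\le k_*}2^{k(d-1)/2}$. Then
$$\mathbb E\Phi_1\le\sum_{k\le k_*}\lambda_k\ln|\mathcal P_k|\le C\Gamma,\qquad \mathbb E\Phi_N\ge\mathbb EZ(K)=0.$$
Two sets whose cells first differ at scale $k$ are within $4r2^{-k}$. If their cells agree at every scale, they are within $2r2^{-k_*}$. Therefore
$$\mathbb E\sum_{j<N}d_H(K_j,K_{j+1})\le2rN2^{-k_*}+4rC\Gamma\sum_{k\le k_*}\frac{2^{-k}}{\lambda_k}=O(N^{1-1/d}+\Gamma^2).$$
Finally, $\Gamma^2=O(N^{1-1/d})$ if $d>1$, and $\Gamma^2=O(\log^2(2N))$ if $d=1$. ∎

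### D. Proof of Proposition 4

Write $q_t^\star=q_t^{\theta^\star}$. Taking $t'=t$ in (3) gives
$$\underline\alpha\,\sigma(\theta^\star(x,u))\le\overline\alpha\sigma(x)+q_t^\star(x,u).\tag{6}$$
Let $s_0=\min\{1,1/(2\gamma)\}$, and suppose $\sigma(x)\le s_0$. Take the two inputs supplied by (2). By (3), the intermediate state has $\sigma(x^+)\le2\gamma\sigma(x)\le1$. Applying (2) at $x^+$ and time $t$ gives $\ell_t(x^+)\le\overline\alpha\sigma(x^+)$. Hence
$$\min_{u\in\mathbb B_r}q_t^\star(x,u)\le\overline\alpha(1+2\gamma)\sigma(x).\tag{7}$$

*Some candidate survives.* Choose $h=(\theta,z)$ within $\mu$ of $(\theta^\star,z^\star)$, where $\sigma(z^\star)=0$. In any epoch, let $\tilde x_t$ be the trajectory of $\theta^\star$ from $z^\star$ under the inputs $u_t^h$. Stability gives $\|\tilde x_t-x_t^h\|\le C\mu$. Both $c_t$ and $\ell_t$ are Lipschitz on bounded sets, so
$$|q_t^\theta(x_t^h,u)-q_t^\star(\tilde x_t,u)|\le C\mu\qquad(u\in\mathbb B_r).$$

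Put $a_t=\sigma(\tilde x_t)+\mu$. If $a_t\le s_0$, then (7) and the choice of $u_t^h$ bound both scores at $u_t^h$ by $Ca_t$. Together with (6), this gives
$$a_{t+1}\le\Lambda a_t,\qquad c_t(x_t^h,u_t^h)\le\Lambda a_t,$$
where $\Lambda\ge2$ depends only on the known constants. Each epoch starts with $a_t=\mu$. By induction, both left sides stay at most $\Lambda^L\mu=s_0/T$ throughout the epoch. Thus $h$ is never eliminated. Every candidate that is followed has reference cost at most $1/T$, so Term III is at most $1$.

*Few candidates are followed.* Elimination times do not depend on the random order. The $i$th candidate is followed only if it strictly outlives all its predecessors, which has probability at most $1/i$. The expected number of changes is therefore at most $1+\ln|\mathcal H|=O(\sqrt T)$.

Each change or restart contributes $O(1)$ to $\Delta$. Every other step contributes $O(\beta)$. ∎

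### E. Proof of Theorem 2

Use Example 1 with $r=3$. The costs (5) are $1$-Lipschitz in each argument, so Assumption 1 holds with constants independent of $T$.

*Step 1: The functions $\sigma$ and $W$.* Call a node *genuine* unless it is a marker other than $p_\xi$. Set $\sigma_v=0$ at the origin, at $p_\xi$, and on every $F_{i,\xi_i}$. On all other level-$j$ corridors, set $\sigma_v=w_j$.

For the $l$th node of a corridor, put $U_v=(M+1-l)\sigma_v$. Put $U_v=0$ at the origin and at $p_\xi$. Taking minima over genuine nodes, define
$$\sigma(x)=\min_v(\sigma_v+\|x-v\|),\qquad U(x)=\min_v(U_v+\|x-v\|),\qquad W=\frac U{2M}.$$
Genuine nodes are $\eta$-separated and $0\le\sigma_v\le U_v\le\eta$, so $\sigma$ and $U$ take the assigned values there. At any other marker, both equal $|b_\zeta-b_\xi|\ge4^{-N}$. Also $\sigma\le U\le M\sigma$ and $\{\sigma\le1\}\subseteq\mathbb B_3$.

*Step 2: Detectability.* Let
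$$\Psi(x,u)=U(B_\xi u)-U(x)+\sigma(x)/2.$$
Every move $(v,a,w)$ satisfies $\Psi(v,a)\le2Mw$:

- If $a\in\{0,e_1\}$, or the move is an entry from $p_\xi$, then $U(B_\xi a)=0$ and $\Psi\le0$.
- A move along a corridor lowers $U$ by $\sigma_v$, so $\Psi\le0$.
- An entry from another marker has $U(B_\xi a)\le Mw_0\le4^{-N}/2\le U(v)-\sigma(v)/2$.
- A move from level $j$ to level $j+1$ has $\Psi\le Mw_{j+1}=2Mw_j$.

The function $\Psi$ is $2$-Lipschitz in each argument, so (5) gives $\Psi\le2Mc_t$ everywhere. This is (1) with $\underline\alpha=1/(4M)$.

*Step 3: Cost-to-go.* Start from a genuine node $v$ at any time. Follow the available moves, taking the right corridor whenever there is a choice. The only marker visited is $p_\xi$, so every corridor entered is right and is left freely at its test.

A price can therefore be paid only on leaving the starting corridor. That price equals $\sigma_v$, because $F_{i,\xi_i}$ is never wrong. Since $A^\star=0$, using the same inputs from $x$ adds at most $\|x-v\|$ to the cost. Hence $V_t^H\le\sigma$ for all $H$. Assumption 2 follows, and the optimal cost from $x_1=0$ is zero.

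*Step 4: Parts (i) and (ii).* A policy that knows $\theta^\star$ can compute $x_t$ and minimize $q_t^\star(x_t,\cdot)$. By (6) and (7), it keeps $\sigma(x_t)=0$ and pays nothing.

With preview $M+1$, test $0$ is visible at the entry step. It reveals $\xi_i$, since the last node $v$ of an offered corridor has $c_t(v,0)=0$ at that test exactly when the corridor is right. In each round the policy plays $e_1$, then the nodes of $F_{i,\xi_i}$, then zeros. It pays nothing.

*Step 5: Wrong guesses are costly.* For any input sequence, define the *guess* at level $j$ as the offered corridor whose first node is nearest to the input played $M$ steps before test $j$. Break ties by a fixed rule. We claim that a round in which all guesses are wrong costs at least $\eta/(2M)$.

Suppose it costs less. Let $v_t$ and $a_t$ be the node and input of a move attaining (5). Then $\|u_t-a_t\|<\eta/2$, and at consecutive times in the round,
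$$\|B_\xi a_t-v_{t+1}\|\le2\|u_t-a_t\|+\|x_{t+1}-v_{t+1}\|<\eta.$$
Thus $v_t$ is a marker at the entry step, and $v_{t+1}=a_t$ from then on. Whenever $a_t$ enters a corridor, that corridor is the guess. By induction, the moves traverse a wrong corridor at every level. The last move has price $w_{2N}=\eta/M$, a contradiction.

*Step 6: Wrong guesses are frequent.* Draw all $\xi_i$ and $k_{i,j}$ independently and uniformly. Let the $\epsilon_t$ be independent and uniform on $[-\epsilon_c,\epsilon_c]e_1$.

First give the policy the substitute observations $\bar y_1=\epsilon_1$ and $\bar y_{t+1}=u_t+\epsilon_{t+1}$, while charging its inputs on the true system. Each hidden variable affects only the cost function at its own test. That function is outside the preview when the corresponding guess is made.

Each guess is therefore wrong with conditional probability exactly $1/2$ at level $0$, and $1-1/(4N)$ at higher levels. Hence, independently across rounds, all guesses are wrong with probability
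$$\tfrac12\big(1-\tfrac1{4N}\big)^{2N}\ge\tfrac14.$$
By Hoeffding's inequality and Step 5, the total cost is at least $J_0=N\eta/(16M)$ with probability at least $1-e^{-N/32}$.

Now couple this run with the real one, using the same hidden variables and random bits. While the observations agree, so do the inputs. If $\|u_t\|\le T$, the laws of the next observations differ by at most $T2^{-N}/(2\epsilon_c)$ in total variation, and we couple them maximally. If a common input has $\|u_t\|>T$, the real run already pays at least $T-1\ge J_0$. Thus
$$\mathbb P(R_T\ge J_0)\ge1-e^{-N/32}-\frac{T^22^{-N}}{2\epsilon_c}>\frac12$$
for large $T$. Averaging gives a fixed choice of hidden variables and noise for which this probability is at least $1/2$. Finally, $J_0$ is of order $N^{1-2/(n-1)}$, which is of order $T^{1/2-1/(n-1)}$. ∎

### F. Proof of Theorem 3(ii)

Use Example 2. Each $g_z$ is $1$-Lipschitz and vanishes at the origin and at all other sites. On the half of $I_i$ adjacent to an endpoint $z$, it is at least $\eta/2$. In the convex case, these facts follow from $\langle z,z'\rangle=1-\|z-z'\|^2/2$ for unit vectors. All costs are $1$-Lipschitz in each argument, and they are convex in the convex case.

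*The assumptions hold.* The set $K$ contains $0$ and every $z_i^{\xi_i}$. From $x\in K$, use the input $z_i^{\xi_i}$ at time $s$, the input $x$ while waiting, and $0$ otherwise. Each has zero cost and leads into $K$. So Assumption 3 holds and the optimal cost is zero.

For Remark 3, let $\sigma=\operatorname{dist}(\cdot,K)$. Using the input of a nearest point of $K$ gives $\min_{u\in K}c_t(x,u)\le\sigma(x)$. Thus $\sigma$ is a common control Lyapunov function and $V_t^H\le\sigma$ for every $H$.

Every point of $\mathbb B_1$ is within $2\eta$ of $K$. In the general case, each hole lies within $2\eta$ of the partner site. In the convex case, $K\supseteq\mathbb B_{1-\eta}$. Therefore $c_t\ge\sigma-2\eta$.

*The regret is large.* Let $v$ be the point of $I_i$ nearest to $u_s$. By the triangle inequality, round $i$ costs at least
$$\|u_s-v\|+\|x_{s+M}-u_s\|+g_i(x_{s+M})\ge g_i(v).$$
Let $\hat\xi_i$ index an endpoint nearest to $v$, with a fixed rule for ties. If $\hat\xi_i\ne\xi_i$, the round costs at least $\eta/2$.

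Draw $\xi$ uniformly. The costs visible at time $s$ depend only on $\xi_{1:i-1}$, so the events $\hat\xi_i\ne\xi_i$ are independent, each with probability $1/2$. With probability at least $1/2$, at least $N/2$ of them occur. Since $N\ge T/(4M)$, the regret is then at least
$$N\eta/4\ge c\,(T/M)^{1-1/d}.$$
Averaging over $\xi$ gives a fixed instance with the same guarantee. ∎
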